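# A SHORT PROOF OF ROBUST POLICY EVALUATION WITH GENERATIVE MODEL INDUCED UNCERTAINTY SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A budget on the training loss of a generative transition model defines an uncertainty set for robust reinforcement learning. Deng, Velasquez and Zou showed that a method switching between value steps and loss steps approximately finds the worst model in this set. We give a shorter proof of their theorem, for the same algorithm and assumptions, and for both diffusion models and variational autoencoders. Each step is assigned a gain, which bounds from below its increase of the expected log-likelihood of worst-case data. The average gain is small, and every loss step gains more than the average. The value steps therefore have small average gain, and this bounds their suboptimality. The argument also halves the value bound, removes its distribution-mismatch term, and permits a smaller constraint tolerance.

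## 1 INTRODUCTION

Distributionally robust reinforcement learning (RL) judges a policy by its return under the least favorable dynamics in an uncertainty set. When the dynamics come from a generative model, a natural set consists of the models that fit the offline data well enough. Such a set ties together the transitions at different states, so robust dynamic programming is generally unavailable.

The GIRO method of Deng et al. (2026) searches this set in parameter space. It takes a *value step* when the loss is within tolerance of the budget, and a *loss step* otherwise. Their main result, Theorem 1, states that after $N$ steps a random iterate within tolerance is $O(N^{-1/2})$-suboptimal, up to an approximation error and a distribution-mismatch error.

Their proof first rewrites the loss as a Kullback–Leibler (KL) divergence, passing through marginal score matching in the diffusion case. It then sums progress bounds for the two kinds of step. A further lemma, proved by two contradiction arguments, shows that value steps exist, and that either they make up half of the run or their total suboptimality is nonpositive. The two alternatives are then treated separately.

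We show that the value steps need not be counted. It suffices to observe that *deleting above-average entries from a list leaves a nonempty list whose average is no larger*. We also bypass the KL reformulation, since all that is needed from the loss is that it is an expected negative log-likelihood plus a constant.

The resulting proof consists of three estimates on one sequence of numbers, and it gives a stronger theorem. It invokes no lemma of Deng et al. The only outside results are Girsanov's formula and the time-reversal formula, which are used solely to identify the diffusion loss and which the original proof also needs. Their separate stationarity result for the outer policy loop is not treated here.

## 2 RELATED WORK

**Generative Uncertainty Sets.** Wen & Yang (2026) introduced loss-budget sets of generative models and optimized over them with a dual variable. Wen et al. (2026) apply a Lagrangian method to flow models in offline RL. The closest work is Deng et al. (2026), which contains the only earlier proof of the theorem that we know of. The setting, algorithm and error constants are theirs, as is the Hellinger estimate in eq. (12).

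**Switching Methods.** Alternating between objective and constraint steps goes back to Polyak (1967). Lan & Zhou (2020) developed a stochastic version, and Xu et al. (2021) carried it to constrained RL, using the dichotomy that Deng et al. follow. In convex optimization the dichotomy is known to be avoidable; see the proof of Theorem 1 in Bayandina et al. (2018). Our averaging step is a form of that argument. Our contribution is to show that it applies to this nonconvex problem with biased directions, where it also separates the two error terms.

**Likelihood Arguments.** Combining a smooth log-likelihood with an initial KL bound is the method of the natural policy gradient regret lemma of Agarwal et al. (2021). The telescoping sum in eq. (13) is the performance difference argument of Kakade & Langford (2002). The link between denoising and likelihood is due to Song et al. (2021) and Huang et al. (2021), and conditioning on the clean sample is familiar from variational treatments such as Winther et al. (2026).

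## 3 PRELIMINARIES

**MDPs.** Fix a stationary policy $\pi$, an initial distribution $\rho$, rewards $R(s,a)\in[0,1]$ and a discount $\gamma\in[0,1)$. The true kernel is $\mathsf P$, and $\mathcal D$ is the offline distribution of state–action pairs. Each parameter $\xi\in\mathbb R^d$ gives a kernel $\mathsf P_\xi$. Under this kernel, $\pi$ has value function $V_\xi$, return $V_\xi(\rho)=\mathbb E_{s\sim\rho}V_\xi(s)$, and occupancy measure
$$d_\xi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(s_t,a_t).$$

**Notation.** We write $\|f\|_\mu=(\mathbb E_\mu f^2)^{1/2}$ and $\mathrm{Hel}(\mu,\nu)^2=\frac12\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. Omitting the factor $\frac12$ only enlarges the constant $\epsilon_2$ below, so the results hold under either convention.

## 4 GENERATIVE MODEL INDUCED UNCERTAINTY SETS

Given $(s,a)$, a generative model draws an object $x$ with density $P_\xi(x\mid s,a)$ and reads the next state $s'$ from it. Each model comes with a training loss $J$ and a *data law* $\nu$ of $(s,a,x)$. Under $\nu$ we have $(s,a)\sim\mathcal D$ and $s'\sim\mathsf P(\cdot\mid s,a)$, and the rest of $x$ is drawn as described below. The uncertainty set is $\Xi=\{\xi:J(\xi)\le\tau\}$.

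**Conditional Diffusion Model.** Here $x=x_{0:K}$ is a path with $x_0=s'$. Under $\nu$ it follows
$$dx_k=b(x_k,k)\,dk+r(k)\,dw_k. \tag{1}$$
The model generates the reversed path $y_t=x_{K-t}$ from a fixed prior by
$$dy_t=(-b+r^2u_\xi)\,dt+r\,d\bar w_t, \tag{2}$$
where $u_\xi=u_\xi(x_k,k,s,a)$ is the score network and all coefficients are evaluated at $k=K-t$.

Let $\psi=\nabla_{x_k}\log P_{k|0}(x_k\mid s')$ be the score of the transition density of eq. (1). Expanding the square in the denoising loss $\frac12\mathbb E_\nu\int_0^K r^2\|\psi-u_\xi\|^2dk$ gives
$$J(\xi)=c-\mathbb E_\nu\int_0^K r^2\Big(u_\xi^\top\psi-\tfrac12\|u_\xi\|^2\Big)dk. \tag{3}$$
The constant $c$ only shifts $\tau$. If it diverges at $k=0$, it must be dropped for a finite budget to make sense, so we allow any finite $c$. We take both terms under the integral to be integrable, so that $J$ is defined. As in Deng et al., the SDEs are taken to be regular enough for the Girsanov and time-reversal formulas, which we state in Appendix A.1.

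**Conditional VAE.** For a variational autoencoder (VAE), $x=(s',z)$ and $P_\xi(x\mid s,a)=P_\xi(s'\mid s,a,z)P_\xi(z\mid s,a)$. Under $\nu$, the latent variable is drawn from a frozen encoder $q(z\mid s,a,s')$. The loss is the negative evidence lower bound
$$J(\xi)=\mathbb E_\nu[\log q-\log P_\xi]. \tag{4}$$

## 5 ROBUST ALGORITHM AND CONVERGENCE RESULTS

In this section, we recall the algorithm and state the guarantee. The proofs are in Appendix A.

### 5.1 ALGORITHM

At an iterate $\xi_i$, define the score and the temporal difference
$$\phi_i=\nabla_\xi\log P_{\xi_i}(x\mid s,a),\qquad G_i=R(s,a)+\gamma V_{\xi_i}(s')-V_{\xi_i}(s).$$
The approximate natural gradient $w_i^*$ minimizes $\mathbb E(w^\top\phi_i-G_i)^2$ over $\|w\|\le W$, where $(s,a)\sim d_{\xi_i}$ and $x\sim P_{\xi_i}(\cdot\mid s,a)$. Deng et al. analyze the following iteration.

> **Algorithm 1** Robust Policy Evaluation (Deng et al., 2026)
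>
> 1. For $i=0,\dots,N-1$, set $\xi_{i+1}=\xi_i+\alpha v_i$, where
>    - $v_i=-w_i^*$ if $J(\xi_i)\le\tau+\eta$ (value step);
>    - $v_i=-\nabla J(\xi_i)$ otherwise (loss step).
> 2. Return $\xi_{\rm out}=\xi_i$, with $i$ uniform among the value steps.

### 5.2 CONVERGENCE RESULTS

#### 5.2.1 THE TRAINING LOSS AS A LOG-LIKELIHOOD

The type of generative model enters the analysis only through the following identity.

**Lemma 1.** *For both models, $J(\xi)+\mathbb E_\nu\log P_\xi$ does not depend on $\xi$.*

#### 5.2.2 INNER LOOP CONVERGENCE

Let $\xi^*$ minimize $V_\xi(\rho)$ over $\Xi$. The *worst-case law* $\mu$ draws $(s,a)\sim d_{\xi^*}$ and $x\sim P_{\xi^*}(\cdot\mid s,a)$. All of the following conditions are contained in Assumption 2 of Deng et al., the full list of hypotheses for their theorem. The constants $l,B_{\rm KL},W,\lambda$ are positive.

**Assumption 1.** *For all $i<N$:*

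1. *$\log P_\xi(x\mid s,a)$ is $l$-smooth in $\xi$.*
2. *$\mathbb E_\mu\log(P_{\xi^*}/P_{\xi_0})\le B_{\rm KL}$.*
3. *$\|\nabla J(\xi)\|^2\ge\lambda\eta$ whenever $J(\xi)\ge\tau+\eta$.*
4. *$\|w_i^{*\top}\phi_i-G_i\|_\mu^2\le\epsilon_{\rm bias}$.*
5. *$\|\mathbb E_\nu\phi_i\|\le B_\xi$, $\ \mathbb E_\nu\|\phi_i\|^2\le M_\xi^2$, and $\|w^\top\phi_i\|_\mu^2\le\kappa'\|w^\top\phi_i\|_\nu^2$ for all $w$.*

We use their approximation error $\epsilon_1$ and mismatch error $\epsilon_2$, and write $\delta$ for the optimization error:
$$\epsilon_1=\sqrt{\epsilon_{\rm bias}},\qquad \epsilon_2=\sqrt2\,\mathrm{Hel}(\mu,\nu)\big(\sqrt{\kappa'}+1\big)M_\xi B_\xi,\qquad \delta=\sqrt{\frac{2B_{\rm KL}lW^2}{N}}.$$

**Theorem 1** (Convergence of robust policy evaluation)**.** *Let Assumption 1 hold, with*
$$N\ge\frac{2B_{\rm KL}l}{W^2},\qquad \alpha=\sqrt{\frac{2B_{\rm KL}}{lW^2N}},\qquad \eta>\frac{\delta+2\epsilon_2}{\lambda}.$$
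*Then Algorithm 1 takes at least one value step, its output always satisfies $J(\xi_{\rm out})\le\tau+\eta$, and*
$$\mathbb E\big[V_{\xi_{\rm out}}(\rho)-V_{\xi^*}(\rho)\big]\le\frac{\delta+\epsilon_1}{1-\gamma}. \tag{5}$$

The tolerance chosen by Deng et al. is $\eta=4(\delta+\max\{\epsilon_1,\epsilon_2\})/\lambda$, which meets our condition. Their theorem follows at once.

**Corollary 1** (Theorem 1 of Deng et al., 2026)**.** *Under Assumption 1, with this $\eta$ and with $N,\alpha$ as above, $\mathbb E[J(\xi_{\rm out})]-\tau\le\eta$ and*
$$\mathbb E\big[V_{\xi_{\rm out}}(\rho)-V_{\xi^*}(\rho)\big]\le\sqrt{\frac{8B_{\rm KL}lW^2}{(1-\gamma)^2N}}+\frac{2\max\{\epsilon_1,\epsilon_2\}}{1-\gamma}. \tag{6}$$

**Remark 1.** The bound in eq. (5) is at most half of that in eq. (6) and does not contain $\epsilon_2$. In its last stage, the original proof discards the progress made by loss steps, keeps their errors, and divides by $N/2$. In our proof each loss step absorbs its own error, so the mismatch appears only in the condition on $\eta$.

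## 6 CONCLUSION

We derived the robust policy evaluation guarantee of GIRO by comparing each step's likelihood gain with the average gain. This removes the KL reformulation of the uncertainty set and the case analysis on the number of value steps. It also gives each error a single role: the approximation error enters the value bound, and the mismatch error enters the constraint tolerance.

## REFERENCES

Alekh Agarwal, Sham M. Kakade, Jason D. Lee, and Gaurav Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research*, 22(98):1–76, 2021.

Brian D. O. Anderson. Reverse-time diffusion equation models. *Stochastic Processes and their Applications*, 12(3):313–326, 1982.

Anastasia Bayandina, Pavel Dvurechensky, Alexander Gasnikov, Fedor Stonyakin, and Alexander Titov. Mirror descent and convex optimization problems with non-smooth inequality constraints. In *Large-Scale and Distributed Optimization*. Springer, 2018. arXiv:1710.06612.

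Zilong Deng, Alvaro Velasquez, and Shaofeng Zou. GIRO: Robust reinforcement learning with generative model induced uncertainty set. *arXiv preprint arXiv:2612.31814*, 2026.

U. G. Haussmann and E. Pardoux. Time reversal of diffusions. *Annals of Probability*, 14(4):1188–1205, 1986.

Chin-Wei Huang, Jae Hyun Lim, and Aaron Courville. A variational perspective on diffusion-based generative models and score matching. *Advances in Neural Information Processing Systems*, 34, 2021.

Sham Kakade and John Langford. Approximately optimal approximate reinforcement learning. In *International Conference on Machine Learning*, 2002.

Guanghui Lan and Zhiqiang Zhou. Algorithms for stochastic optimization with function or expectation constraints. *Computational Optimization and Applications*, 76(2):461–498, 2020.

Robert S. Liptser and Albert N. Shiryaev. *Statistics of Random Processes I: General Theory*. Springer, second edition, 2001.

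A. Millet, D. Nualart, and M. Sanz. Integration by parts and time reversal for diffusion processes. *Annals of Probability*, 17(1):208–238, 1989.

Boris T. Polyak. A general method of solving extremum problems. *Soviet Mathematics Doklady*, 8:593–597, 1967.

Yang Song, Conor Durkan, Iain Murray, and Stefano Ermon. Maximum likelihood training of score-based diffusion models. *Advances in Neural Information Processing Systems*, 34, 2021.

Jiaqi Wen and Jianyi Yang. Distributionally robust optimization via generative ambiguity modeling. *arXiv preprint arXiv:2602.08976*, 2026.

Jiaqi Wen, Xi Chen, Laixi Shi, and Jianyi Yang. Leveraging generative uncertainty modeling for distributionally robust offline reinforcement learning. *arXiv preprint arXiv:2612.41298*, 2026.

Ole Winther, Paul Jeha, Sander Dieleman, Andriy Mnih, Manfred Opper, and Andrea Dittadi. Introduction to stochastic differential equations for generative machine learning: A variational perspective. *arXiv preprint arXiv:2606.31576*, 2026.

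Tengyu Xu, Yingbin Liang, and Guanghui Lan. CRPO: A new approach for safe reinforcement learning with convergence guarantee. In *International Conference on Machine Learning*, pp. 11480–11491, 2021.

## A THEORETICAL PROOFS

### A.1 THE TRAINING LOSS AS A LOG-LIKELIHOOD

We recall two classical formulas, for $b$ Lipschitz in $x$ with linear growth and $r$ continuous and positive. Put $dZ_t=(dy_t+b\,dt)/r$.

**Girsanov's formula** (Liptser & Shiryaev, 2001, Chapter 7). Suppose that eq. (2) is well posed, and that $\int_0^K r^2\|u_\xi\|^2dt<\infty$ almost surely under its law and under the reference law obtained by setting $u_\xi=0$. Then the path density with respect to the reference law satisfies
$$\log P_\xi=\int_0^K r\,u_\xi^\top dZ_t-\frac12\int_0^K r^2\|u_\xi\|^2dt. \tag{7}$$

**Time reversal** (Anderson, 1982; Haussmann & Pardoux, 1986; Millet et al., 1989). Suppose that a solution of eq. (1) has densities $p_k$ for $k>0$, with $\nabla p_k(x)$ locally integrable in $(k,x)$ for $k\in(0,K]$. Then its reversal satisfies $dZ_t=r\,\nabla\log p_{K-t}(y_t)\,dt+d\tilde w_t$ on $[0,K)$, for a Brownian motion $\tilde w$.

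*Proof of Lemma 1.* For the VAE, the claim is eq. (4). For the diffusion model, condition $\nu$ on $(s,a,s')$. Then $p_k=P_{k|0}(\cdot\mid s')$, so $dZ_t=r\psi\,dt+d\tilde w_t$, and eq. (7) becomes
$$\log P_\xi=\int_0^K r^2\Big(u_\xi^\top\psi-\tfrac12\|u_\xi\|^2\Big)dt+\int_0^K r\,u_\xi^\top d\tilde w_t. \tag{8}$$
The last integral has a square-integrable integrand and hence mean zero. By eq. (3), $\mathbb E_\nu\log P_\xi=c-J(\xi)$. □

### A.2 CONVERGENCE OF THE INNER LOOP

*Proof of Theorem 1.* The choices of $\alpha$ and $N$ give
$$\alpha l\le1,\qquad \frac{B_{\rm KL}}{\alpha N}=\frac{\alpha lW^2}{2}=\frac\delta2. \tag{9}$$
Let $f_i=v_i^\top\phi_i$, which is square-integrable under $\mu$ and $\nu$ by item 5 of Assumption 1. Define the *gain* of step $i$ as
$$g_i=\mathbb E_\mu f_i-\frac{\alpha l}{2}\|v_i\|^2. \tag{10}$$

**The average gain is at most $\delta/2$.** Smoothness gives $\alpha g_i\le\mathbb E_\mu\log(P_{\xi_{i+1}}/P_{\xi_i})$. Summing, and using item 2 and the nonnegativity of KL divergence,
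$$\alpha\sum_{i<N}g_i\le\mathbb E_\mu\log\frac{P_{\xi^*}}{P_{\xi_0}}-\mathbb E_\mu\log\frac{P_{\xi^*}}{P_{\xi_N}}\le B_{\rm KL}=\alpha N\,\frac\delta2. \tag{11}$$

**Every loss step gains more than $\delta/2$.** We may differentiate Lemma 1 under the expectation, because smoothness bounds the Taylor remainder uniformly. Thus $v_i=-\nabla J(\xi_i)=\mathbb E_\nu\phi_i$, so that $\mathbb E_\nu f_i=\|v_i\|^2$ and $\|f_i\|_\nu\le M_\xi B_\xi$. By Cauchy–Schwarz and item 5,
$$\begin{aligned}
\mathbb E_\nu f_i-\mathbb E_\mu f_i&=\int\big(\sqrt{d\nu}-\sqrt{d\mu}\big)\,f_i\,\big(\sqrt{d\nu}+\sqrt{d\mu}\big)\\
&\le\sqrt2\,\mathrm{Hel}(\mu,\nu)\big(\|f_i\|_\nu+\|f_i\|_\mu\big)\le\epsilon_2.
\end{aligned} \tag{12}$$
Using $\alpha l\le1$, item 3 and the condition on $\eta$, we get
$$g_i\ge\tfrac12\|v_i\|^2-\epsilon_2\ge\tfrac12\lambda\eta-\epsilon_2>\delta/2.$$

**The gain of a value step bounds its suboptimality.** Run $\pi$ under $\mathsf P_{\xi^*}$ from $s_0\sim\rho$. Since $V_{\xi_i}$ is bounded, its terms telescope:
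$$\frac{\mathbb E_\mu G_i}{1-\gamma}=\mathbb E\sum_{t\ge0}\gamma^t\big(R(s_t,a_t)+\gamma V_{\xi_i}(s_{t+1})-V_{\xi_i}(s_t)\big)=V_{\xi^*}(\rho)-V_{\xi_i}(\rho). \tag{13}$$
On a value step, $\|v_i\|\le W$, and $\|f_i+G_i\|_\mu\le\epsilon_1$ by item 4. Hence
$$(1-\gamma)\big(V_{\xi_i}(\rho)-V_{\xi^*}(\rho)\big)=-\mathbb E_\mu G_i\le\mathbb E_\mu f_i+\epsilon_1\le g_i+\frac\delta2+\epsilon_1. \tag{14}$$

By the first two estimates, value steps exist and their average gain is at most $\delta/2$. Averaging eq. (14) over them gives eq. (5). Finally, $J(\xi_{\rm out})\le\tau+\eta$ by the definition of a value step. □
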